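\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,natbib}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\E}{\mathrm{E}}
\newcommand{\pr}{\mathrm{P}}

\begin{document}
\title{\bf Sharp Neymanian analysis for $2^K$ factorial designs with binary, ordinal and continuous outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Improving the Neymanian variance estimator in a $2^K$ factorial design requires a lower bound on the variance of the individual factorial effects. We derive the sharp bound in closed form for outcomes in $\{0,1,2\}$, for every population size and all marginal distributions. It strengthens and extends the binary bound of \cite{Lu2018}, which is not always attainable. For outcomes in $\{0,\ldots,L\}$ and in $[0,L]$, we determine the sharp bound over all couplings whenever a measure of the spread of the marginals reaches $L-1$ and $L$, respectively. Both thresholds are best possible.
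\end{abstract}

\section{Introduction}

Factorial experiments let an investigator study several treatments, and their interactions, on one set of units. The response is often coarse. A patient may show no, partial or complete recovery, and a survey respondent may answer on a five-point scale. Constant treatment effects are seldom plausible for such data, so it matters how much a method of inference loses when the effects vary.

In the potential outcomes framework \citep{Neyman1923,Rubin1974}, \cite{Dasgupta2015} obtained the randomization variance of an estimated factorial effect. Their formula subtracts a multiple of the variance of the individual effects. This term involves outcomes that are never observed together, and the Neymanian estimator drops it. Partial identification replaces it instead by the smallest value that the marginal distributions allow. A Bayesian alternative is to vary the dependence in a sensitivity analysis \citep{Sanki2026}.

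For two arms the smallest value is known \citep{Aronow2014,Ding2016}. For binary outcomes, \cite{Lu2017} gave a bound for $2^2$ designs, and \cite{Lu2018} extended it to $2^K$ designs and asked about other outcomes. \cite{Gao2024} expressed the sharp bound for any number of arms as the value of a multi-marginal transport problem, to be found numerically. The bound vanishes exactly when the signed marginals are \emph{jointly mixable}, meaning that they have a coupling with constant sum. The finite version of this question is NP-complete \citep{Haus2015}. The standard sufficient conditions, surveyed by \cite{Wang2015}, restrict the shape of the marginals, for example to monotone densities \citep{WangWang2016} or to a common density bounded below \citep{Puccetti2013}. Bernoulli marginals are also understood: their sum can be confined to two adjacent integers \citep{Madow1949,Bernard2017}. This known fact already yields the correct sharp bound for a single effect with binary outcomes.

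We go beyond these results in three ways. First, we find a parity constraint that adds a term to the bound, and prove that for three-level outcomes nothing further can be added. The same constraint gives the sharp joint bound for two effects with binary outcomes. Second, for any number of levels, we find the optimal threshold above which the binary formula is again sharp. Third, for bounded real outcomes, we find the optimal threshold above which the sharp bound is zero. The last two results are joint mixability criteria for unequal marginals that need not be monotone, unimodal or symmetric. To our knowledge all three are new.

Section \ref{sec:review} fixes notation. Section \ref{sec:three} treats binary and three-level outcomes and gives the resulting variance estimator. Section \ref{sec:general} treats general outcomes, and Section \ref{sec:end} lists open questions.

\section{Neymanian inference for factorial designs}\label{sec:review}

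\subsection{Potential outcomes and factorial effects}

We follow the notation of \cite{Lu2018}. The $J=2^K$ treatment combinations, or arms, are the vectors $\bm z_1,\ldots,\bm z_J\in\{-1,1\}^K$ in lexicographic order. Each non-empty set of factors defines a contrast $\bm h_l=(h_{1l},\ldots,h_{Jl})'$, where $h_{jl}$ is the product of the levels of those factors in $\bm z_j$. The main effects have indices $l=1,\ldots,K$. Unit $i=1,\ldots,N$ has potential outcomes $Y_i(\bm z_j)$, and we put
\[
\tau_{il}=2^{-(K-1)}\sum_{j=1}^J h_{jl}Y_i(\bm z_j),\qquad
\bar\tau_l=\frac1N\sum_{i=1}^N\tau_{il},\qquad
S^2(\bar\tau_l)=\frac1{N-1}\sum_{i=1}^N(\tau_{il}-\bar\tau_l)^2 .
\]
Let $Y_1,\ldots,Y_J$ be the potential outcomes of a uniformly chosen unit, with marginal distributions $F_1,\ldots,F_J$. Write $\mu_l$ and $\sigma_l^2$ for the mean and variance of $T_l=\sum_j h_{jl}Y_j$. Then
\begin{equation}\label{eq:scale}
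\mu_l=2^{K-1}\bar\tau_l,\qquad S^2(\bar\tau_l)=\frac{N}{N-1}\,\frac{\sigma_l^2}{4^{K-1}} .
\end{equation}

\subsection{Neymanian inference}

Assign $n_j\ge2$ units to $\bm z_j$ completely at random, and form $\hat{\bar\tau}_l$ from the observed arm means. \cite{Dasgupta2015} showed that
\begin{equation}\label{eq:var}
\mathrm{Var}(\hat{\bar\tau}_l)=\frac1{4^{K-1}}\sum_{j=1}^J\frac{S_j^2}{n_j}-\frac{S^2(\bar\tau_l)}{N},
\end{equation}
where $S_j^2$ is the variance, with divisor $N-1$, of the outcomes under $\bm z_j$. The Neymanian estimator $\widehat{\mathrm{Var}}_{\rm Ney}(\hat{\bar\tau}_l)$ is the first term of \eqref{eq:var} with sample variances in place of the $S_j^2$.

\subsection{Sharpness}

A \emph{rearrangement} permutes the outcomes among the $N$ units, separately in each arm. A \emph{coupling} is any joint distribution with marginals $F_1,\ldots,F_J$, which now need not come from a finite population. All outcomes in this paper are bounded, so $\sigma_l^2$ has a minimum $v_l$ over couplings. Section \ref{sec:three} proves sharpness over rearrangements. Section \ref{sec:general} concerns $v_l$, the notion used by \cite{Aronow2014} and \cite{Gao2024}. The two agree in large populations.

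\begin{lemma}\label{lem:limit}
Fix $K$, and consider populations with $N\to\infty$ whose outcomes lie in a fixed bounded interval and whose marginals converge weakly to $F_1,\ldots,F_J$. The minimum of $\sigma_l^2$ over rearrangements tends to $v_l$.
\end{lemma}

\begin{proof}
Any weak limit of rearrangements is a coupling, so the lower limit is at least $v_l$. Conversely, take $N$ bounded vectors whose empirical distribution tends to an optimal coupling. In coordinate $j$, replace the $k$th smallest entry by the $k$th smallest outcome under $\bm z_j$, for every $k$. The mean squared change tends to zero, because both quantile functions tend to that of $F_j$ in $L^2$.
\end{proof}

\section{The sharp bound for binary and three-level outcomes}\label{sec:three}

Suppose that the outcomes are integers. Let $\theta_l=\mu_l-\lfloor\mu_l\rfloor$, and let $\pi_l$ be the distance from $\mu_l$ to the nearest even integer. All the contrasts of a unit have the same parity, so
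\[
q=\pr(T_l\text{ is odd})
\]
does not depend on $l$. The marginals do not determine $q$, but they determine $b_j=\pr(Y_j\text{ is odd})$. For $\bm e\in\{0,1\}^J$ let $D(\bm e)=\sum_j|b_j-e_j|$, which is the expected number of arms in which $Y_j$ and $e_j$ differ in parity. Define
\[
D_0=\min\Big\{D(\bm e):\sum_je_j\text{ is even}\Big\},\qquad
D_1=\min\Big\{D(\bm e):\sum_je_j\text{ is odd}\Big\}.
\]
Rounding each $b_j$ to the nearer of $0$ and $1$ gives one of these minima, namely $\sum_j\min(b_j,1-b_j)$. The other is larger by $\min_j|1-2b_j|$.

\begin{lemma}\label{lem:parity}
For every coupling of integer-valued outcomes, $1-D_1\le q\le D_0$ and
\begin{equation}\label{eq:parity}
\sigma_l^2\ge\theta_l(1-\theta_l)+|q-\pi_l|\qquad(l=1,\ldots,J-1).
\end{equation}
Equality holds in \eqref{eq:parity} if and only if $T_l$ is confined to three consecutive integers. Moreover, $\sigma_l^2=\theta_l(1-\theta_l)$ if and only if $T_l$ is confined to two consecutive integers.
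\end{lemma}

\begin{proof}
If $T_l$ and $\sum_je_j$ differ in parity, then so do $Y_j$ and $e_j$ for some $j$. The union bound gives $q\le D_0$ and $1-q\le D_1$. These are the parity inequalities of \cite{Jeroslow1975}.

Let $T=T_l-\lfloor\mu_l\rfloor$. The pair $(\E T,\pr(T\text{ is odd}))$ equals $(\pi_l,q)$ if $\lfloor\mu_l\rfloor$ is even, and $(1-\pi_l,1-q)$ otherwise. Hence
\[
\sigma_l^2-\theta_l(1-\theta_l)=\E\{T(T-1)\},\qquad |q-\pi_l|=2\big|\E\lfloor T/2\rfloor\big| .
\]
The first identity proves the last assertion. For an integer $x$, the even member of $\{x,x-1\}$ is $2\lfloor x/2\rfloor$. Thus $x(x-1)\ge2|\lfloor x/2\rfloor|$, with equality exactly for $x\in\{-1,0,1,2\}$. This proves \eqref{eq:parity}, with equality if and only if $T$ lies in that set and does not take both values $-1$ and $2$. Since $0\le\E T<1$, this is the stated condition.
\end{proof}

To show that parity is the only further obstacle, we exchange outcomes between units, as in the rearrangement algorithm of \cite{Puccetti2012}. Besides exchanges that lower the variance, the proof uses exchanges that leave it unchanged.

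\begin{lemma}\label{lem:swap}
Let the outcomes lie in $\{0,1,2\}$. Every rearrangement that minimizes $\sigma_l^2$ satisfies one of the following.
\begin{enumerate}
\item[(i)] $T_l$ is confined to two consecutive integers.
\item[(ii)] $T_l\in\{t-1,t,t+1\}$ for an integer $t$, and $\pr(T_l=t)=D(\bm e)$ for some $\bm e$ with $\sum_je_j\equiv t+1\pmod 2$.
\end{enumerate}
For binary outcomes, (i) holds.
\end{lemma}

\begin{proof}
Put $x_{ij}=h_{jl}Y_i(\bm z_j)$ and $t_i=\sum_jx_{ij}$. Call the numbers $x_{uj}-x_{vj}\in\{0,\pm1,\pm2\}$ the \emph{differences} of units $u$ and $v$. Exchanging their outcomes on a set of arms whose differences sum to $s$ lowers $\sum_it_i^2$ by $2s(t_u-t_v-s)$. In a minimizer, therefore, no set of differences has a sum strictly between $0$ and $t_u-t_v$. If $t_u>t_v$, some difference is positive. It follows that $t_u-t_v\le2$, and that $t_u-t_v\le1$ for binary outcomes.

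We claim that in any minimizer, two units with $t_u-t_v=2$ have only even differences. A difference $1$ is excluded directly. If there were a difference $-1$, there would also be a positive difference, necessarily $2$, and these two would sum to $1$. This proves the claim.

Suppose that (i) fails, and take units with $t_u=t+1$ and $t_v=t-1$. By the claim, the outcomes of all units with $t_i=t\pm1$ have one parity vector $\bm e$, and $\sum_je_j\equiv t+1$. Now let $t_w=t$. The differences of $u$ and $w$ sum to $1$, so an odd number of them are odd. Assume that at least three are odd. If these include both signs, select a pair $(1,-1)$. If all are $1$, there is also a $-2$, and we select $(1,1,-2)$. If all are $-1$, there is also a $2$, and we select $(-1,-1,2)$.

Exchanging $u$ and $w$ on the selected arms changes no $t_i$, so it gives another minimizer. In that minimizer $u$ and $v$ have an odd difference, contrary to the claim. Hence each unit with $t_i=t$ differs in parity from $\bm e$ in exactly one arm, and the other units differ in none. Thus $D(\bm e)=\pr(T_l=t)$.
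\end{proof}

\begin{theorem}\label{thm:three}
Let $\Delta_l=\max\{0,\ \pi_l-D_0,\ 1-D_1-\pi_l\}$. For all integer-valued outcomes,
\begin{equation}\label{eq:main}
S^2(\bar\tau_l)\ge\frac{N}{N-1}\,\frac{\theta_l(1-\theta_l)+\Delta_l}{4^{K-1}} .
\end{equation}
Equality holds if and only if $T_l$ is confined to three consecutive integers and $q$ is the point of $[1-D_1,D_0]$ nearest to $\pi_l$. If the outcomes lie in $\{0,1,2\}$, then for every $K$, every $N$ and all marginals, some rearrangement attains \eqref{eq:main}. For binary outcomes, $\Delta_l=0$.
\end{theorem}

\begin{proof}
The number $\Delta_l$ is the distance from $\pi_l$ to $[1-D_1,D_0]$. The inequality and its equality condition therefore follow from Lemma \ref{lem:parity} and \eqref{eq:scale}.

For attainment, take a minimizer. In case (i) of Lemma \ref{lem:swap} we have $\sigma_l^2=\theta_l(1-\theta_l)$, so $\Delta_l=0$ and \eqref{eq:main} is an equality. In case (ii), \eqref{eq:parity} is an equality, and it suffices to show that $|q-\pi_l|\le\Delta_l$. Note that $1-|\mu_l-t|\ge\pr(T_l=t)$. If $t$ is odd, then
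\[
\pi_l=1-|\mu_l-t|\ge\pr(T_l=t)=q=D(\bm e)\ge D_0,
\]
so $|q-\pi_l|\le\pi_l-D_0$. If $t$ is even, then in the same way $1-\pi_l\ge1-q=D(\bm e)\ge D_1$, so $|q-\pi_l|\le1-D_1-\pi_l$.
\end{proof}

In our notation, the bound of \citet[Theorem 1]{Lu2018} for binary outcomes is $\sigma_l^2\ge\max\{|\mu_l|-\mu_l^2,0\}$. It equals $\theta_l(1-\theta_l)$ if $|\mu_l|\le1$, which always holds for $K=1$, or if $\mu_l$ is an integer. In every other case it is valid but, contrary to the statement there, not sharp.

Because $q$ is common to all contrasts, parity also matters for binary outcomes once two effects are considered together.

\begin{corollary}\label{cor:two}
For binary outcomes, $l\ne l'$ and weights $w\ge w'\ge0$, the minimum of $w\sigma_l^2+w'\sigma_{l'}^2$ over rearrangements is
\[
w\,\theta_l(1-\theta_l)+w'\,\theta_{l'}(1-\theta_{l'})+w'\,|\pi_l-\pi_{l'}| .
\]
\end{corollary}

\begin{proof}
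The lower bound follows from \eqref{eq:parity} and the triangle inequality. Write $T_l=U+V$ and $T_{l'}=U-V$, where $U$ involves the arms with $h_{jl}=h_{jl'}$ and $V$ the others. The first paragraph of the proof of Lemma \ref{lem:swap} applies to each group of arms, and confines each of $U$ and $V$ to two consecutive integers. Join the groups with $U$ in increasing and $V$ in decreasing order. Then $T_l$ is confined to two consecutive integers, which forces $q=\pi_l$. Also $T_{l'}$ is confined to three, so \eqref{eq:parity} is an equality for both effects.
\end{proof}

\begin{example}
Consider a balanced $2^2$ design with $N=100$.
\begin{itemize}
\item Binary outcomes with success rates $(0.10,0.10,0.85,0.85)$ have $\mu_1=1.5$. The bound of \cite{Lu2018} on $\sigma_1^2$ is $0$, and the sharp bound is $1/4$.
\item With success rates $(0.25,0.25,0.75,0.75)$, either main effect can be constant across units. They cannot both be constant: the minimum of $\sigma_1^2+\sigma_2^2$ is $1$.
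\item Let the levels $0,1,2$ have proportions $(0.60,0.05,0.35)$ in the first two arms and $(0.35,0.05,0.60)$ in the last two. Then $\mu_1=\pi_1=1$, $\theta_1=0$ and $D_0=0.2$. The sharp bound $\sigma_1^2\ge0.8$ comes entirely from parity. It lowers the Neymanian bound on \eqref{eq:var} from $3.55/99$ to $3.35/99$.
\end{itemize}
\end{example}

Computing $\hat\theta_l$ and $\hat\Delta_l$ from $\hat{\bar\tau}_l$ and the observed proportions of odd outcomes gives the estimator
\begin{equation}\label{eq:est}
\widehat{\mathrm{Var}}_{\rm sharp}(\hat{\bar\tau}_l)=\widehat{\mathrm{Var}}_{\rm Ney}(\hat{\bar\tau}_l)-\frac{\hat\theta_l(1-\hat\theta_l)+\hat\Delta_l}{4^{K-1}(N-1)} .
\end{equation}
For binary data it never exceeds the estimator of \cite{Lu2018}. The numerator of the correction is a Lipschitz function of sample means. Hence, for fixed $K$, bounded outcomes and $n_j/N$ bounded away from zero, \eqref{eq:est} is within $O_p(N^{-3/2})$ of the upper bound on \eqref{eq:var} given by Theorem \ref{thm:three}. We claim conservativeness only in this asymptotic sense.

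\section{The sharp bound for general outcomes}\label{sec:general}

With four levels, \eqref{eq:main} need not be sharp. If one arm is uniform on $\{0,3\}$ and the others are constant, then $\sigma_l^2=9/4$, whereas $\theta_l(1-\theta_l)+\Delta_l=1/4$. Here the other arms have no variation with which to offset the gap. We now determine how much variation suffices.

\subsection{Reduction to two arms}

We write each marginal as a mixture of simple components. The \emph{radius} of a component is half the length of its range. Decomposing marginals into simpler ones with the same total mean is a familiar device in mixability \citep{WangWang2016,Pebody2018}. We control the total radius as well.

Consider finitely many distributions $\sum_a\beta_{ja}G_{ja}$, each a finite mixture, where the fixed component $G_{ja}$ has mean $c_{ja}$ and radius $r_{ja}$. Given $\mu$ and $r_*$, let $\mathcal P$ be the polytope of weights $\beta_{ja}\ge0$ satisfying
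\[
\sum_a\beta_{ja}=1\ \text{ for all }j,\qquad\sum_{j,a}\beta_{ja}c_{ja}=\mu,\qquad\sum_{j,a}\beta_{ja}r_{ja}\ge r_* .
\]
Call a mixture \emph{pure} if it uses only one component.

\begin{lemma}\label{lem:vertex}
If the distributions are jointly mixable at every vertex of $\mathcal P$, then they are jointly mixable at every point of $\mathcal P$. At a vertex, one of the following holds.
\begin{enumerate}
\item[(a)] At most one mixture is not pure.
\item[(b)] Exactly two are not pure, and each uses two components. In at least one of them the two radii differ, and $\sum\beta_{ja}r_{ja}=r_*$.
\end{enumerate}
\end{lemma}

\begin{proof}
A mixture of couplings with sum $\mu$ has sum $\mu$, which proves the first statement. Suppose that (a) fails at a vertex. The perturbations of the positive weights that preserve every $\sum_a\beta_{ja}$ form a space of dimension at least two. No non-zero perturbation can preserve all the remaining active constraints. Hence the dimension is two, the radius constraint is active, and the total radius is not constant on this space. This is (b).
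\end{proof}

\subsection{Ordinal outcomes}

A \emph{coin} is the uniform distribution on two adjacent integers, and has radius $1/2$. Let $d_j$ be the largest mean radius among representations of $F_j$ as a mixture of coins and point masses. Explicitly, $d_j$ is the maximum of $\sum_ya_y$ subject to $a_y\ge0$ and $a_{y-1}+a_y\le\pr(Y_j=y)$ for all integers $y$. Thus $2d_j$ is the largest share of the arm that can be grouped into pairs whose outcomes differ by one.

\begin{theorem}\label{thm:ordinal}
Let the outcomes lie in $\{0,\ldots,L\}$ with $L\ge2$. If $\sum_jd_j\ge L-1$, then
\[
v_l=\theta_l(1-\theta_l)\qquad(l=1,\ldots,J-1).
\]
Whenever $J\ge2L-1$, the threshold $L-1$ cannot be replaced by a smaller number.
\end{theorem}

\begin{proof}
Append to the variables $h_{jl}Y_j$ a Bernoulli variable with mean $\lceil\mu_l\rceil-\mu_l$. If the enlarged family is jointly mixable, then $T_l$ can be confined to two consecutive integers, and Lemma \ref{lem:parity} gives the result. By Lemma \ref{lem:vertex}, with $\mu=\lceil\mu_l\rceil$ and $r_*=L-1$, we need only treat a vertex.

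Let $c$ be the number of pure coins. It suffices to couple the variables that are not pure so that their sum $Z$ satisfies
\begin{equation}\label{eq:goal}
|Z-\E Z|<c/2+1 .
\end{equation}
Indeed, $B=c/2-(Z-\E Z)$ is an integer because the total mean is an integer. By \eqref{eq:goal} it lies in $\{0,\ldots,c\}$. Give a uniformly chosen set of $B$ coins their upper values and the rest their lower values. Each coin is fair because $\E B=c/2$, and the total is constant.

\emph{Case (a).} Here $Z$ is a single variable with range at most $L$, or is zero, so $|Z-\E Z|<L$. This gives \eqref{eq:goal} if $c\ge2L-2$. Otherwise the radius constraint forces $c=2L-3$ and forces $Z$ to be a mixture of coins only. Their midpoints have range at most $L-1$, so $|Z-\E Z|<(L-1)+1/2$, which is \eqref{eq:goal}.

\emph{Case (b).} Call the two variables $X$ and $X'$. Their weights on coins add up to the integer $2L-2-c$, and at least one of these weights lies in $(0,1)$. So the weights are $r$ and $1-r$, say with $0<r\le1/2$, and $c=2L-3$. After translations,
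\[
X=\begin{cases}0&\text{with probability }1-r,\\ \alpha\pm\frac12&\text{with probability }\frac r2\text{ each},\end{cases}
\qquad
X'=\begin{cases}\pm\frac12&\text{with probability }\frac{1-r}2\text{ each},\\ \gamma&\text{with probability }r,\end{cases}
\]
where $\alpha,\gamma\in\mathbb Z+1/2$ and $|\alpha|,|\gamma|\le L-1/2$. We need $|Z-\E Z|<L-1/2$.

If $\alpha\gamma<0$, let the two components of weight $r$ occur together. Since $|\alpha+\gamma|\le L-1$, we get $|Z-\E Z|\le(1-r)(L-1)+1/2<L-1/2$.

Otherwise, by reflection, assume that $\alpha,\gamma>0$. Realize $X$ as a non-increasing and $X'$ as a non-decreasing function on $(0,1)$. As $r\le1/2$, the top $r/2$ of $X$ meets $X'=-1/2$, the next $r/2$ meets $X'\le1/2$, and the rest of $X$ is zero. Therefore
\[
-\tfrac12\le Z\le\max(\alpha,\gamma)\le L-\tfrac12,\qquad 0<\E Z=r(\alpha+\gamma)\le L-\tfrac12 .
\]
This gives $Z-\E Z<L-1/2$. It also gives $\E Z-Z<L-1/2$, unless $\E Z\ge L-1$. In that remaining case, $X\ge1$ on the interval $(0,(1-r)/2)$ where $X'=-1/2$. Indeed, if $\alpha\ge3/2$, then $X\ge1$ on $(0,r)$ and $r\ge(L-1)/(2L-1)\ge1/3$. If $\alpha=1/2$, then $X=1$ on $(0,r/2)$ and $r\ge(L-1)/L\ge1/2$. Hence $Z\ge1/2$ and $\E Z-Z\le L-1$, which proves \eqref{eq:goal}.

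\emph{Optimality.} Choose the variables $h_{jl}Y_j$ as follows, up to integer translations. One equals $L$ with a small probability $\epsilon>0$ and $0$ otherwise, another $2L-2$ are Bernoulli with mean $1/2-\epsilon$, and the rest are zero. Then $\sum_jd_j=(L-1)(1-2\epsilon)$. Under any coupling the sum has mean $L-1-(L-2)\epsilon\le L-1$ and is at least $L$ with positive probability. It cannot be confined to two consecutive integers, so $v_l>\theta_l(1-\theta_l)$.
\end{proof}

\subsection{Continuous outcomes}

We now use uniform distributions on intervals as components, counting a point mass as a uniform distribution of radius zero. The next lemma shows that the spread of the two exceptional arms in Lemma \ref{lem:vertex} reduces, by its full amount, the variation left for the other arms to offset.

\begin{lemma}\label{lem:pair}
Let $X_1,X_2$ each have range at most $L$. Suppose that their distributions are mixtures of uniform distributions of radius at most $L/4$, with mean radii $\bar r_1,\bar r_2$. They have a coupling whose sum $Z$ satisfies
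\[
\E\{(Z-\E Z)1_A\}\le(L-\bar r_1-\bar r_2)\,\pr(A)\{1-\pr(A)\}\quad\text{for every event }A .
\]
\end{lemma}

\begin{proof}
Work on $(0,1)$ with Lebesgue measure $|\cdot|$. Let $Q_1,Q_2$ be the quantile functions of $X_1,-X_2$, and take $Z=Q_1-Q_2$. Fix $A$ with $|A|=a\in(0,1)$, and define
\[
g(s)=\frac{\mathrm{Cov}(1_{(s,1)},1_A)}{a(1-a)}=\frac{as-|A\cap(0,s)|}{a(1-a)} .
\]
The Stieltjes measures $dQ_1,dQ_2$ on $(0,1)$ have mass at most $L$, and by Fubini's theorem
\[
\frac{\E\{(Z-\E Z)1_A\}}{a(1-a)}=\int g\,dQ_1-\int g\,dQ_2 .
\]
We have $g(0)=g(1)=0$ and $-1/a\le g'\le1/(1-a)$ almost everywhere. Put $M_1=\max g\ge0$, $M_2=-\min g\ge0$ and $\eta=M_1+M_2$. Viewed as a function on a circle, $g$ crosses each open interval $I\subset(-M_2,M_1)$ both upwards and downwards. It thus spends time at least $(1-a)|I|+a|I|=|I|$ in $I$. Consequently $\eta\le1$, and for $0\le y<\eta$ the open sets $\{M_1-g>y\}$ and $\{M_2+g>y\}$ have measure at least $\eta-y$.

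Let $R$ be the random radius in the mixture for $X_1$, let $U$ be an independent standard uniform variable, and let $\ell$ be the left-continuous quantile function of $2RU$. Then $\int_0^1\ell=\bar r_1$ and $\ell\le L/2$. We claim that $dQ_1(O)\ge\ell(|O|)$ for every non-empty open $O\subset(0,1)$. Each component $(s,t)$ of $O$ is mapped by $Q_1$ into $[Q_1(s+),Q_1(t-)]$. The union $E$ of these intervals has length at most $x=dQ_1(O)$. Conditioning on the mixture component gives
\[
|O|\le\pr(X_1\in E)\le\E\min\{1,x/(2R)\}=\pr(2RU\le x),
\]
where the minimum is read as $1$ if $R=0$. This proves the claim. It follows that
\[
\int(M_1-g)\,dQ_1=\int_0^\eta dQ_1(\{M_1-g>y\})\,dy\ge\int_0^\eta\ell\ge\bar r_1-(1-\eta)L/2 .
\]
Hence $\int g\,dQ_1\le M_1L-\bar r_1+(1-\eta)L/2$. In the same way, $-\int g\,dQ_2\le M_2L-\bar r_2+(1-\eta)L/2$. The two bounds add up to $L-\bar r_1-\bar r_2$.
\end{proof}

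The remaining arms will offset $Z$ exactly. For equal weights the following lemma is due to \cite{Mao2019}, and we follow them in building on two-point distributions. We use Theorem 3.2 of \cite{WangWang2016}: distributions whose densities are all non-decreasing, or all non-increasing, on their supports $[u_k,u_k']$, and whose means are $m_k$, are jointly mixable if and only if
\begin{equation}\label{eq:ww}
\sum_ku_k+\max_k(u_k'-u_k)\le\sum_km_k\le\sum_ku_k'-\max_k(u_k'-u_k).
\end{equation}

\begin{lemma}\label{lem:uniform}
Let $\lambda_1,\ldots,\lambda_m\in(0,1/3]$ sum to one. Let $W$ be bounded, with $\E W=1/2$ and $\E(W1_A)\ge\pr(A)^2/2$ for every event $A$. Then $W$ has the distribution of $\sum_k\lambda_kU_k$ for some coupling of standard uniform variables $U_k$.
\end{lemma}

\begin{proof}
Let $f$ be a density that is monotone and concave on its support, an interval. Its mean lies in the middle third of that interval. Indeed, after rescaling the support to $[0,1]$, the ratio $f(x)/x$ is non-increasing, so the mean is at most that of the density $2x$. Reflection gives the other bound. By \eqref{eq:ww}, variables $V_k$ with common density $f$ can therefore be coupled so that $\sum_k\lambda_kV_k$ is constant.

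The attainable distributions form a convex, weakly closed set, and conditional expectation preserves the hypotheses. We may thus assume that $W$ has finitely many values $x_1<\cdots<x_s$, with positive probabilities $a_1,\ldots,a_s$. The hypotheses imply
\begin{equation}\label{eq:cx}
\sum_{i\le k}a_ix_i\ge\frac12\Big(\sum_{i\le k}a_i\Big)^2\qquad(k=1,\ldots,s),
\end{equation}
with equality for $k=s$. We show by induction on $s$ that these conditions suffice. For $s=1$, apply the first paragraph to the uniform density.

Suppose first that \eqref{eq:cx} is an equality for some $k<s$, and put $a=a_1+\cdots+a_k$. The distribution of $W/a$ given $W\le x_k$, and that of $(W-a)/(1-a)$ given $W>x_k$, both satisfy \eqref{eq:cx} with mean $1/2$ and fewer values. Rescale their uniform variables to $[0,a]$ and $[a,1]$, and mix with probabilities $a$ and $1-a$.

Suppose next that \eqref{eq:cx} is strict for all $k<s$, and that $s\ge3$. Move $(a_1,\ldots,a_s)$ along a line that preserves the total mass and the mean. In each direction, stop when a probability vanishes or one of the strict inequalities becomes an equality. Both endpoints are attainable by what precedes, and hence so is their mixture $W$.

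There remains $s=2$ with strict inequality, which means $1/2<x_2<1-a_2/2$. For $\kappa\ge0$, let
\[
\phi(x)=\min\{1,\max(0,\xi+\kappa x)\}\qquad(0\le x\le1),
\]
where $\xi$ is the unique number with $\int_0^1\phi=a_2$. The mean of the density $\phi/a_2$ is continuous in $\kappa$. It equals $1/2$ at $\kappa=0$ and tends to $1-a_2/2$ as $\kappa\to\infty$. Choose $\kappa$ so that it equals $x_2$. Then $(1-\phi)/a_1$ has mean $x_1$. Both densities are monotone and concave on their supports, so the first paragraph gives couplings with weighted sums $x_2$ and $x_1$. Mixing them with probabilities $a_2$ and $a_1$ gives standard uniform marginals.
\end{proof}

For outcomes in $[0,L]$, let $\rho_j$ be the supremum of the mean radius over all representations of $F_j$ as a mixture of uniform distributions of radius at most $L/5$. Since point masses are allowed, $\rho_j$ is defined for every $F_j$.

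\begin{theorem}\label{thm:real}
Let the outcomes lie in $[0,L]$, and put $\rho=\sum_j\rho_j$. Then
\[
v_l\le\tfrac13\{\max(L-\rho,0)\}^2\qquad(l=1,\ldots,J-1).
\]
In particular, the sharp bound $v_l$ is zero if $\rho\ge L$. This threshold is optimal: for every $K\ge3$, every $l$ and every $\rho\in[0,L)$, there are marginals with $v_l\ge(L-\rho)^2/4$.
\end{theorem}

\begin{proof}
Take any finite family of distributions with ranges at most $L$. Suppose that they are mixtures of uniform distributions of radius at most $L/5$, and that their mean radii add up to at least $L$. We show that the family is jointly mixable.

Replace the random midpoint and radius of each mixture by their conditional expectations on finer and finer finite partitions. This preserves the assumptions, and joint mixability passes to weak limits. So we may assume that the mixtures are finite and, by Lemma \ref{lem:vertex}, that all but two are pure. Let these two have mean radii $\bar r_1,\bar r_2$, and couple them by Lemma \ref{lem:pair}, with sum $Z$. Apart from constants, the other variables are uniform, with radii $r_k\in(0,L/5]$ whose total is
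\[
r_+\ge L-\bar r_1-\bar r_2\ge3L/5 .
\]
Thus $\lambda_k=r_k/r_+\le1/3$. Put $W=1/2-(Z-\E Z)/(2r_+)$. For an event $A$ of probability $a$, Lemma \ref{lem:pair} gives $\E(W1_A)\ge a/2-a(1-a)/2=a^2/2$. By Lemma \ref{lem:uniform}, on an enlarged probability space there are standard uniform variables with $\sum_k\lambda_kU_k=W$. Then $Z+\sum_kr_k(2U_k-1)=\E Z$, as required.

Now fix representations of the variables $h_{jl}Y_j$. If their mean radii add up to at least $L$, then $v_l=0$. If they add up to $L-\delta$ with $\delta>0$, append five variables that are uniform on $[-\delta/5,\delta/5]$. The enlarged family is jointly mixable, so $T_l$ can be made a constant minus the sum of these five. Its standard deviation is then at most $\delta/\sqrt3$. Optimizing over representations proves the upper bound.

For optimality, let one arm be uniform on $\{0,L\}$, let five be uniform on $[0,2\rho/5]$, and let the rest be constant. Then $\sum_j\rho_j=\rho$, and every coupling has $\sigma_l\ge\E|T_l-\mu_l|\ge L/2-5\rho/10=(L-\rho)/2$.
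\end{proof}

Some cap on the radii is necessary. Two variables that are uniform on $[0,L]$ have total radius $L$, but they are not jointly mixable with a variable that is uniform on $\{0,2L/3\}$ \citep[Theorem 3.4]{Mao2019}.

\begin{example}
Consider a $2^3$ design.
\begin{itemize}
\item On a five-point scale, Theorem \ref{thm:ordinal} applies when the average of the $d_j$ is at least $3/8$. Even the polarized distribution $(0.3,0.2,0,0.2,0.3)$ has $d_j=0.4$.
\item Let each $Y_j\in[0,L]$ be an arbitrary signal plus independent, symmetric and unimodal noise $\varepsilon_j$ with $|\varepsilon_j|\le L/5$. Such noise is a mixture of centred uniform distributions, so $\rho_j\ge2\E|\varepsilon_j|$. If the average of the $\E|\varepsilon_j|$ is at least $L/16$, then $v_l=0$. By Lemma \ref{lem:limit}, no bound based on the marginals can then improve on the Neymanian bound to first order.
\end{itemize}
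\end{example}

\section{Concluding remarks}\label{sec:end}

For outcomes with at most three equally spaced levels, the sharp bound depends only on the factorial effect and on the proportion of odd outcomes in each arm. For richer outcomes, Theorems \ref{thm:ordinal} and \ref{thm:real} answer the question of \cite{Lu2018} above optimal thresholds. They also show that in large factorial designs the marginals alone often permit little or no correction to the Neymanian bound for a single effect.

Two questions remain open. First, for four or more levels we have no general formula for $v_l$ below the thresholds, and we do not know the largest admissible cap on the radii in Theorem \ref{thm:real}. Second, Theorem \ref{thm:ordinal} reaches finite populations only through Lemma \ref{lem:limit}. It would be interesting to know whether its condition also guarantees exact attainment by a rearrangement for every $N$.

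\begin{thebibliography}{99}

\bibitem[Aronow et al.(2014)]{Aronow2014}
Aronow, P.~M., Green, D.~P., and Lee, D.~K.~K. (2014). Sharp bounds on the variance in randomized experiments. \emph{Ann. Statist.}, 42:850--871.

\bibitem[Bernard et al.(2017)]{Bernard2017}
Bernard, C., R\"uschendorf, L., Vanduffel, S., and Yao, J. (2017). How robust is the value-at-risk of credit risk portfolios? \emph{Eur. J. Finance}, 23:507--534.

\bibitem[Dasgupta et al.(2015)]{Dasgupta2015}
Dasgupta, T., Pillai, N.~S., and Rubin, D.~B. (2015). Causal inference from $2^K$ factorial designs by using potential outcomes. \emph{J. R. Stat. Soc. B}, 77:727--753.

\bibitem[Ding and Dasgupta(2016)]{Ding2016}
Ding, P. and Dasgupta, T. (2016). A potential tale of two-by-two tables from completely randomized experiments. \emph{J. Amer. Statist. Assoc.}, 111:157--168.

\bibitem[Gao et al.(2024)]{Gao2024}
Gao, Z., Ge, S., and Qian, J. (2024). Bridging multiple worlds: multi-marginal optimal transport for causal partial-identification problem. arXiv:2406.07868.

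\bibitem[Haus(2015)]{Haus2015}
Haus, U.-U. (2015). Bounding stochastic dependence, joint mixability of matrices, and multidimensional bottleneck assignment problems. \emph{Oper. Res. Lett.}, 43:74--79.

\bibitem[Jeroslow(1975)]{Jeroslow1975}
Jeroslow, R.~G. (1975). On defining sets of vertices of the hypercube by linear inequalities. \emph{Discrete Math.}, 11:119--124.

\bibitem[Lu(2017)]{Lu2017}
Lu, J. (2017). Sharpening randomization-based causal inference for $2^2$ factorial designs with binary outcomes. arXiv:1711.04432.

\bibitem[Lu(2018)]{Lu2018}
Lu, J. (2018). Improved Neymanian analysis for $2^K$ factorial designs with binary outcomes. arXiv preprint, March 2018.

\bibitem[Madow(1949)]{Madow1949}
Madow, W.~G. (1949). On the theory of systematic sampling, II. \emph{Ann. Math. Statist.}, 20:333--354.

\bibitem[Mao et al.(2019)]{Mao2019}
Mao, T., Wang, B., and Wang, R. (2019). Sums of standard uniform random variables. \emph{J. Appl. Probab.}, 56:918--936. Theorem numbers refer to arXiv:1811.11981.

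\bibitem[Neyman(1923)]{Neyman1923}
Neyman, J. (1923). On the application of probability theory to agricultural experiments. Translated in \emph{Statist. Sci.} (1990), 5:465--472.

\bibitem[Pebody(2018)]{Pebody2018}
Pebody, L. (2018). Proof of a conjecture of Kleinberg--Sawin--Speyer. \emph{Discrete Anal.}, 2018:13.

\bibitem[Puccetti and R\"uschendorf(2012)]{Puccetti2012}
Puccetti, G. and R\"uschendorf, L. (2012). Computation of sharp bounds on the distribution of a function of dependent risks. \emph{J. Comput. Appl. Math.}, 236:1833--1840.

\bibitem[Puccetti et al.(2013)]{Puccetti2013}
Puccetti, G., Wang, B., and Wang, R. (2013). Complete mixability and asymptotic equivalence of worst-possible VaR and ES estimates. \emph{Insurance Math. Econom.}, 53:821--828.

\bibitem[Rubin(1974)]{Rubin1974}
Rubin, D.~B. (1974). Estimating causal effects of treatments in randomized and nonrandomized studies. \emph{J. Educ. Psychol.}, 66:688--701.

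\bibitem[Sanki and Dasgupta(2026)]{Sanki2026}
Sanki, A. and Dasgupta, T. (2026). Sensitivity analysis for Bayesian causal inference from randomized experiments with binary outcomes. arXiv:2612.17635.

\bibitem[Wang and Wang(2016)]{WangWang2016}
Wang, B. and Wang, R. (2016). Joint mixability. \emph{Math. Oper. Res.}, 41:808--826.

\bibitem[Wang(2015)]{Wang2015}
Wang, R. (2015). Current open questions in complete mixability. \emph{Probab. Surv.}, 12. arXiv:1411.6190.

\end{thebibliography}
\end{document}
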